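# Successive Overrelaxation with Errors for Unstable and Unsolvable Quadratic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Eckhardt studied successive overrelaxation for strictly convex quadratic programs without assuming solvability. He proposed to recognize unstable problems, whose constraints hide equations, from the divergence of the multipliers. For a solvable problem in exact arithmetic this divergence never takes place. We determine what happens when errors are present.

Suppose that the exact problem is solvable and that data and arithmetic are in error by a sufficiently small $\delta$. Then the $r$-th iterate lies within $O(\rho^r+\delta+\delta^2r)$ of the exact solution for $r\le\mathrm{const}/\delta^2$, where $\rho<1$ and the constants depend on the exact problem. No Slater condition is needed, and the perturbed problem may be unsolvable.

Suppose instead that the data are exact and that the sweeps are disturbed by independent, identically distributed, bounded errors with mean zero and nonsingular covariance. Then, for every problem, each multiplier has growth exponent $0$, $1/2$ or $1$. These exponents decide solvability and, for a solvable problem, identify all hidden equations in one run. The centred multipliers have a reflected Brownian motion as their scaling limit.

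## Contents

1. Introduction
2. Reduction to a normal form
3. Errors and instability: Some known results
4. The method: Preliminaries
5. Stability of the method
6. Random errors and instability
7. Numerical considerations
8. Examples

References

## 1. Introduction

We are concerned with the quadratic program

$$\text{minimize}\quad \tfrac12x^TCx-c^Tx \tag{1.1}$$

under the conditions

$$a_i^Tx\le b_i\quad(i\in\mathcal I), \tag{1.2}$$

$$a_i^Tx=b_i\quad(i\in\mathcal E). \tag{1.3}$$

The $(d,d)$-matrix $C$ is symmetric and positive definite, the vectors $a_i$ are nonzero, and $\mathcal I,\mathcal E$ partition $\{1,\dots,n\}$. No assumption is made on rank.

Contact problems and spline fits with shape conditions lead to large sparse programs of this kind. Eckhardt [7] recommended solving them by successive overrelaxation (SOR) on the multipliers $u_1,\dots,u_n$. He singled out the *unstable* problems as a source of difficulty for all methods. In such a problem some inequalities hold with equality at every feasible point; we also include the case of dependent equations. An arbitrarily small change in the data can then destroy solvability or move the solution by a fixed distance.

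Two questions arise. Does SOR still find the solution when it sees only perturbed data? And can the hidden equations be read off from its iterates? We answer both, for every relaxation factor in $(0,2)$.

**1. Arbitrary small errors (Theorem 5.1).** Let the exact problem have the solution $x^*$. Let all data, including the constraint matrix, and all sweeps be in error by at most $\delta$. If $\delta$ and $\delta^2r$ are small enough, the $r$-th iterate satisfies

$$\|x^r-x^*\|\le\mathrm{const}\cdot(\rho^r+\delta+\delta^2r),\qquad\rho<1.$$

Thus any number of sweeps between a multiple of $\log(1/\delta)$ and $1/\delta$ gives the error $O(\delta)$. This holds even if the perturbed problem has no solution, or has one far from $x^*$. The terms $\delta$ and $\delta^2r$ cannot be improved in general.

**2. Random errors of any size (Theorem 6.1).** Let the data be exact. Let the errors of the sweeps be independent, identically distributed and bounded, with mean zero and nonsingular covariance. Then the following holds almost surely.

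| Problem | Behaviour of $\max_{k\le r}\lvert u_j^k\rvert$ |
|---|---|
| solvable and stable | $O(\log r)$ for every $j$ |
| solvable and unstable | $r^{1/2+o(1)}$ for every $j$ involved in an instability, $O(\log r)$ for all other $j$ |
| unsolvable | of order $r$ for at least one $j$ |

We also classify every index in the unsolvable case and find the limit law of the multipliers. For an unstable problem, their direction converges in law to a certificate of instability with the largest possible support.

The constants depend on the exact problem, and the second result is asymptotic. We obtain no bound on the number of sweeps that is uniform over all problems.

## 2. Reduction to a Normal Form

Take $C^{1/2}x$ as the new variable and scale the constraint rows to length one. This transformation depends smoothly on the data, so it preserves the order of small errors. From now on the problem is

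$$\text{minimize }\tfrac12\|x-c\|^2\quad\text{on}\quad F=\{x: b-Ax\in D^*\}, \tag{2.1}$$

where $A$ has rows $a_i^T$ of length one and

$$D=\{u: u_i\ge0\ (i\in\mathcal I)\},\qquad D^*=\{y: y_i\ge0\ (i\in\mathcal I),\ y_i=0\ (i\in\mathcal E)\}.$$

Norms are Euclidean unless marked otherwise. A point $x$ solves (2.1) exactly when there is a vector $u$ with

$$x=c-A^Tu,\quad u\in D,\quad b-Ax\in D^*,\quad u^T(b-Ax)=0. \tag{2.2}$$

The cone $K_0=\{v\in D: A^Tv=0\}$ has the dual cone $K_0^*=D^*+\operatorname{range}A$. Hence $F\ne\emptyset$ if and only if $b\in K_0^*$.

**Definition 2.1:** For a solvable problem let

$$K=\{v\in K_0: b^Tv=0\},\qquad J=\{j: v_j\ne0\text{ for some }v\in K\}.$$

The problem is *unstable* if $K\ne\{0\}$. The nonzero elements of $K$ are its *certificates of instability*.

For solvable problems without equations this is the notion used in [7, § 6].

**Lemma 2.1:** Let $F\ne\emptyset$. Then $J\cap\mathcal I$ consists of the inequalities that hold with equality throughout $F$. There is a vector $v^*\in K$ that is positive on $J\cap\mathcal I$. There is also a point $\bar x\in F$ whose slack $s=b-A\bar x$ is positive on $\mathcal I\setminus J$ and zero elsewhere.

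*Proof:* For $v\in K$ and $x\in F$ we have $v^T(b-Ax)=0$. So the inequalities in $J$ are always active.

Conversely, suppose that $\min_Fa_j^Tx=b_j$ for some $j\in\mathcal I$. Linear programming duality gives $w\in D$ with $A^Tw=-a_j$ and $b^Tw=-b_j$. Adding the $j$-th unit vector to $w$ gives an element of $K$ with positive $j$-th component.

The vectors $v^*$ and $\bar x$ are obtained by averaging. ∎

On $K_0$ we have $b^Tv=s^Tv$. By adding large multiples of $v^*$ one sees that the span of $K$ consists of all linear dependencies among the rows in $\mathcal E\cup(J\cap\mathcal I)$. Thus $J\cap\mathcal E$ consists of the equations that take part in such a dependency.

We use Hoffman's theorem [11]: the distance from a point to the solution set of a solvable system of linear equations and inequalities is at most a constant times the norm of the violation, and the constant does not depend on the right-hand side. In particular,

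$$\operatorname{dist}(u,K)\le\kappa\,(\|A^Tu\|+s^Tu)\qquad(u\in D). \tag{2.3}$$

Here and below $\kappa$ denotes a constant that may change from line to line.

## 3. Errors and Instability: Some Known Results

The method goes back to Hildreth [10] and Cryer [4]. Eckhardt [7] showed that a bounded subsequence of multipliers yields a solution, while an unbounded one yields a certificate of unsolvability or instability. He proposed to remove instabilities one certificate at a time.

Luo and Tseng [12] later proved that the exact iterates converge whenever the problem is solvable. Consequently, in exact arithmetic Eckhardt's test never reports a solvable problem as unstable. The hidden equations can of course be found by solving a separate linear program [8].

Linear growth of the multipliers for unsolvable problems was investigated by Dax [6]. Paeng, Park and Ryu [16] treat the detection of unsolvability by randomized coordinate methods.

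Linear convergence follows from error bounds [13]. Errors that die out were admitted by Mangasarian [14], and persistent errors in descent methods by Solodov [18]. For an exact matrix, Theorem 5.1 is a straightforward application of these techniques. Its point is that the matrix may be perturbed too, although the feasible set is then unstable in Robinson's sense [17] and the multipliers may run away. The usual remedy is an explicit regularization matched to the error level; see [20] for linear programs. Here the iteration is left unchanged.

The proof of Theorem 6.1 follows a plan from the heavy traffic theory of queues [3, 21]: confine the process to a cone by a limit argument, then identify a reflected Brownian motion in that cone. Stolyar [19] carried this out for MaxWeight scheduling, a relative of the dual gradient method, in a case where the cone is a ray. We also use Hajek's drift argument [9] and adapt the oscillation inequality of Bernard and El Kharroubi [2]. For SOR the cone has arbitrary dimension and the reflection is in general oblique. The reason the plan succeeds for every problem is the identity (6.3) below.

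Besides standard limit theorems, we quote the following result. A square matrix is called an *S-matrix* if it maps some nonnegative vector to a positive one.

**Theorem 3.1** (Dai and Williams [5]): Let $\{z: n_i^Tz\ge0,\ i=1,\dots,m\}$ be an irredundant description of a cone with interior points, and let $q_1,\dots,q_m$ be vectors. Assume that all principal submatrices of $(n_i^Tq_j)$ and their transposes are S-matrices. For a given nonsingular covariance there is exactly one law of a continuous process

$$Z=X+\sum_iq_iY_i$$

with values in the cone and with these properties:

1. $X$ is a driftless Brownian motion from $0$ with the given covariance, relative to a filtration to which $Z$ and $Y$ are adapted.
2. Each $Y_i$ is continuous and nondecreasing, starts at $0$, and increases only while $n_i^TZ=0$.

## 4. The Method: Preliminaries

Fix $0<\omega<2$ and $u^0\in D$. Sweep $r$, with error vector $e^r$, takes $u^r$ to $u^{r+1}$. For $i=1,\dots,n$ in turn:

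1. With $x=c-A^Tu$ formed from the current $u$, replace $u_i$ by $u_i+\omega\,(a_i^Tx-b_i+e_i^r)$.
2. If $i\in\mathcal I$ and the new value is negative, replace it by zero.

Write $x^r=c-A^Tu^r$ and $h^r=u^{r+1}-u^r$. Decompose $AA^T=L+I+L^T$ with $L$ strictly lower triangular, and put

$$B=\omega^{-1}I+L,\qquad\gamma=\omega^{-1}-\tfrac12>0.$$

For every vector $w$,

$$w^TBw=\gamma\|w\|^2+\tfrac12\|A^Tw\|^2. \tag{4.1}$$

The sweep is equivalent to

$$Bh^r+b-Ax^r-e^r=y^r,\qquad u^{r+1}\in D,\quad y^r\in D^*,\quad y_j^ru_j^{r+1}=0\ \text{ for all }j. \tag{4.2}$$

Indeed, $\omega y_i^r$ is the amount added in step 2.

The next lemma needs no solvability. Its proof adapts the known arguments for successive projections on hyperplanes [1, 15].

**Lemma 4.1:** If $\|e^r\|\le\eta$ for all $r$, then $\|x^r\|,\|h^r\|,\|y^r\|\le\Lambda$, where $\Lambda$ depends only on the data, $\omega$, $u^0$ and $\eta$.

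*Proof:* A single step replaces $x$ by $x-t(a_i^Tx-\beta)a_i$, where $|\beta|\le\|b\|+\eta$ and $0\le t\le\omega$. It suffices to bound all sequences of such steps, with the indices in any order. This bounds $h^r$, and then $y^r$ by (4.2).

The end point of a finite sequence is affine in each $t$ separately. Its norm is therefore largest when every $t$ is $0$ or $\omega$. Omitting idle steps, we take $t=\omega$. The linear part of a step is then $P_i=I-\omega a_ia_i^T$, and

$$\|P_ix\|^2=\|x\|^2-\omega(2-\omega)(a_i^Tx)^2.$$

So we need only consider sequences starting at $0$. For an index set $S$ let $X_S$ be the span of the $a_i$ with $i\in S$. We prove by induction on $|S|$:

(α) All products of the $P_i$, $i\in S$, in which each of them occurs have norm at most some $q_S<1$ on $X_S$.

(β) The sequences from $0$ with indices in $S$ are uniformly bounded.

The empty set is trivial. Call a sequence a *block* if it uses all indices in $S$ and uses its last index only once. It suffices to prove (α) for blocks.

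If (α) failed, there would be block products $P_iT_k$ with a fixed last index $i$, and unit vectors $x_k\to x$ in $X_S$, such that $\|P_iT_kx_k\|\to1$. By induction the $T_k$ contract $X_{S\setminus\{i\}}$ uniformly, and they fix its orthogonal complement. Hence $x\perp X_{S\setminus\{i\}}$ and $T_kx_k\to x$. It follows that $a_i^Tx=0$ too, which is impossible for a unit vector in $X_S$.

For (β), cut a sequence into blocks and a remainder that misses an index. Each block acts on $X_S$ as $x\mapsto Tx+z$, where $\|T\|\le q_S$ and $z$ is bounded by induction. The remainder increases the norm by a bounded amount. A geometric series completes the proof. ∎

## 5. Stability of the Method

We now run the method on perturbed data $\tilde A,\tilde b,\tilde c$ in normal form. Its primal iterates are $\tilde x^r=\tilde c-\tilde A^Tu^r$.

**Theorem 5.1:** Let (2.1) have the solution $x^*$. There are constants $\varepsilon_0>0$, $\kappa_0$ and $\rho<1$, depending only on the exact data, $\omega$ and $u^0$, with the following property. Let $0\le\delta\le\eta\le\varepsilon_0$ and

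$$\|\tilde A-A\|\le\delta,\qquad\|\tilde b-b\|\le\eta,\qquad\|\tilde c-c\|\le\eta,\qquad\|e^k\|\le\eta\quad(k<r).$$

If $\delta\eta r\le\varepsilon_0$, then

$$\|\tilde x^r-x^*\|\le\kappa_0(\rho^r+\eta+\delta\eta r), \tag{5.1}$$

$$\|u^r\|\le\kappa_0(1+\eta r),\qquad|u_j^r|\le\kappa_0\quad(j\notin J). \tag{5.2}$$

For $\delta=0$ these estimates hold for all $r$.

*Proof:* We interpret the run as one for the exact constraints in which the point $c$ moves slowly.

*Step 1: Estimates that are uniform in this point.* Let $P(z)$ be the projection of $z$ on $F$, and put

$$f(u,z)=\tfrac12\|z-A^Tu\|^2+b^Tu.$$

By (2.2), the set of minimizers of $f(\cdot,z)$ on $D$ is nonempty and equals

$$U(z)=\{u\in D: A^Tu=z-P(z),\ \ b^Tu=P(z)^T(z-P(z))\}. \tag{5.3}$$

The minimum is

$$f^*(z)=z^TP(z)-\tfrac12\|P(z)\|^2=\max_{x\in F}\left(z^Tx-\tfrac12\|x\|^2\right).$$

Expanding $f$ about a minimizer gives

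$$G(u,z):=f(u,z)-f^*(z)=\tfrac12\|z-A^Tu-P(z)\|^2+u^T(b-AP(z)). \tag{5.4}$$

Both terms are nonnegative for $u\in D$. Since $f^*(z+w)\ge f^*(z)+w^TP(z)$, we have

$$G(u,z+w)\le G(u,z)+w^T(z-A^Tu-P(z))+\tfrac12\|w\|^2,$$

and hence

$$\sqrt{G(u,z+w)}\le\sqrt{G(u,z)}+\|w\|. \tag{5.5}$$

A vector $u\in D$ violates the two equations in (5.3) by at most $\sqrt{2G}$ and $G+\|P(z)\|\sqrt{2G}$, respectively. Only their right-hand sides depend on $z$. Put $\bar G=G(u^0,c)+1$. Hoffman's theorem gives

$$\operatorname{dist}(u,U(z))\le\kappa\sqrt{G(u,z)}\qquad\text{if }\|z-c\|\le1,\ G(u,z)\le\bar G+1. \tag{5.6}$$

*Step 2: One sweep.* Define

$$z^r=\tilde c-(\tilde A-A)^Tu^r,\qquad G_r=G(u^r,z^r),$$

so that $\tilde x^r=z^r-A^Tu^r$. We take $\varepsilon_0\le1$; the constants $\kappa$ will not depend on $\varepsilon_0$. Suppose that

$$\|z^r-c\|\le1,\qquad G_r\le\bar G. \tag{5.7}$$

Then $\tilde x^r$ is bounded by (5.4), and so is the result $h=h^r$ of one sweep. Let $\tilde B$ be formed from $\tilde A$ as $B$ is from $A$. Relation (4.2) for the perturbed data becomes

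$$Bh+b-A\tilde x^r-g=y^r,$$

where

$$g=e^r+(B-\tilde B)h+b-\tilde b+(\tilde A-A)\tilde x^r,\qquad\|g\|\le\kappa\eta.$$

Thus the gradient of $f(\cdot,z^r)$ at $u^r$ is $y^r+g-Bh$. Put $G'=G(u^{r+1},z^r)$. From (4.1) and $h^Ty^r=-(u^r)^Ty^r\le0$ we obtain

$$G'\le G_r+h^Tg-\gamma\|h\|^2\le G_r-\tfrac\gamma2\|h\|^2+\kappa\eta^2. \tag{5.8}$$

In particular $G'\le\bar G+1$ if $\varepsilon_0$ is small.

Let $\bar u$ be the point of $U(z^r)$ nearest to $u^{r+1}$. We have $(y^r)^T(u^{r+1}-\bar u)\le0$. Convexity and (5.6) therefore give

$$G'\le\big(y^r+g+(AA^T-B)h\big)^T(u^{r+1}-\bar u)\le\kappa(\eta+\|h\|)\sqrt{G'}.$$

So $G'\le\kappa(\eta^2+\|h\|^2)$. Inserting this in (5.8) yields $G'\le\rho^2G_r+\kappa\eta^2$ with a fixed $\rho<1$.

Finally, $\|z^{r+1}-z^r\|\le\delta\|h\|\le\kappa\eta$. By (5.5) and (5.8),

$$\sqrt{G_{r+1}}\le\rho\sqrt{G_r}+\kappa\eta,\qquad\|h^r\|\le\kappa\big(\sqrt{G_r}+\eta\big). \tag{5.9}$$

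*Step 3: Induction.* We have $\|z^0-c\|\le\kappa\eta$. If (5.7) holds at all times before $r$, then (5.5) and (5.9) imply

$$\sqrt{G_r}\le\rho^r\sqrt{G(u^0,c)}+\kappa\eta,\qquad\|u^r\|\le\kappa(1+\eta r),$$

$$\|z^r-c\|\le\eta+\delta\|u^r\|\le\kappa(\eta+\delta\eta r).$$

For small $\varepsilon_0$ these inequalities give (5.7) at time $r$, provided $\delta\eta r\le\varepsilon_0$. They therefore hold throughout that range.

Since $P$ is nonexpansive and $P(c)=x^*$,

$$\|\tilde x^r-x^*\|\le\sqrt{2G_r}+\|z^r-c\|.$$

This proves (5.1).

The vector $A^Tu^r=z^r-\tilde x^r$ is bounded, and $b^Tu^r\le f^*(z^r)+G_r\le\kappa$. Hence $s^Tu^r=b^Tu^r-\bar x^TA^Tu^r\le\kappa$. By (2.3), $u^r$ stays at bounded distance from $K$. This completes (5.2). ∎

## 6. Random Errors and Instability

In this paragraph the data are exact and the problem need not be solvable. We assume:

**(R)** The vectors $e^r$ are independent, identically distributed and bounded, with mean zero and positive definite covariance $\Sigma$.

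We first associate a solvable problem with the given one. There is exactly one vector $v$ with

$$v\in K_0,\qquad b+Bv\in K_0^*,\qquad v^T(b+Bv)=0. \tag{6.1}$$

Indeed, (6.1) says that $v$ is the projection of $v-\tau(b+Bv)$ on $K_0$, and by (4.1) this map is a contraction for small $\tau>0$. By § 2, $v=0$ exactly when (2.1) is solvable.

**Definition 6.1:** The *shifted problem* arises from (2.1) by replacing $b$ with $\hat b=b+Bv$ and turning every inequality with $v_j>0$ into an equation.

The shifted problem is solvable. For (6.1) gives an $x$ with $\hat b-Ax\in D^*$, and this slack is orthogonal to $v$. Let $\hat K,\hat J,\hat s$ be the objects of § 2 for the shifted problem. Then $v\in\hat K$, $\hat s\in D^*$ and $\hat s^Tv=0$. A solvable problem is its own shifted problem.

Let $V$ be the span of $\hat K$. Define a matrix $R$ by

$$R\lambda\in V,\qquad\lambda-BR\lambda\perp V\qquad(\lambda\in\mathbb R^n). \tag{6.2}$$

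This determines $R$ because of (4.1). We have $RBz=z$ for $z\in V$, and $R\lambda=0$ exactly when $\lambda\perp V$. Since $A^T$ vanishes on $V$,

$$\lambda^TR\lambda=\gamma\|R\lambda\|^2. \tag{6.3}$$

**Theorem 6.1:** Assume (R).

(a) Almost surely,

$$\max_{k\le r}|u_j^k-kv_j|=\begin{cases}r^{1/2+o(1)}&\text{for }j\in\hat J,\\ O(\log r)&\text{for }j\notin\hat J.\end{cases}$$

(b) The linearly interpolated processes $t\mapsto r^{-1/2}(u^{rt}-rtv)$ converge in law, uniformly on bounded intervals, to the reflected Brownian motion

$$Z=R\mathcal W+R\mathcal Y$$

in $\hat K$. Here $\mathcal W$ is a Brownian motion with covariance $\Sigma$. For the inequalities $j\in\hat J$ of the shifted problem, $\mathcal Y_j$ is continuous and nondecreasing, starts at zero, and increases only while $Z_j=0$. The other components of $\mathcal Y$ vanish.

(c) Almost surely, the support of $Z(1)$ is exactly $\hat J$.

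We prepare the proof by three lemmas. Put $W^r=e^0+\dots+e^{r-1}$. The first lemma is deterministic. It says that errors which cancel over a long interval do not spoil the descent property on that interval.

**Lemma 6.1:** For every $\varepsilon>0$ there are $T_0$ and $\alpha>0$ with the following property, uniformly over all runs with the given starting point and error bound. If $T\ge T_0$ and

$$\max_{0\le k\le T}\|W^{r+k}-W^r\|\le\alpha T, \tag{6.4}$$

then

$$\hat s^T(u^{r+T}-u^r)\le-\frac\gamma T\|u^{r+T}-u^r-Tv\|^2+\varepsilon T. \tag{6.5}$$

*Proof:* Otherwise there is a sequence of counterexamples with $T\to\infty$ and $\alpha\to0$. For each of them form the partial sums of $h^k$, $x^k$ and $y^k$ from time $r$ on. Divide by $T$ and interpolate linearly to obtain functions on $[0,1]$.

By Lemma 4.1 these functions are uniformly Lipschitz. Along a subsequence they converge uniformly to Lipschitz functions $w,\xi,\ell$, respectively. From (4.2) and the boundedness of $A^Tu^k$,

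$$Bw(t)+tb-A\xi(t)=\ell(t),\qquad A^Tw(t)=0.$$

Moreover $\dot\ell\in D^*$ almost everywhere.

We may also assume that $u_j^r/T\to m_j\in[0,\infty]$ for each $j\in\mathcal I$. Then $m_j+w_j\ge0$. Where this function is positive, $\ell_j$ is locally constant by the complementarity in (4.2). At an interior point where it vanishes and is differentiable, $\dot w_j=0$. Hence $\dot w^T\dot\ell=0$ almost everywhere.

Now multiply

$$B(\dot w-v)+\hat b-A\dot\xi=\dot\ell$$

by $(\dot w-v)^T$. Since $\dot w-v$ lies in the kernel of $A^T$, we get

$$\gamma\|\dot w-v\|^2+\hat s^T\dot w=-v^T\dot\ell\le0.$$

Integration and Jensen's inequality give $\hat s^Tw(1)\le-\gamma\|w(1)-v\|^2$. This contradicts the failure of (6.5) along the sequence. ∎

Apply the lemma with $r=0$. By the strong law of large numbers, (6.4) holds almost surely for all large $T$. Since $\hat s$ has a nonnegative scalar product with every iterate, it follows that

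$$u^r/r\to v\quad\text{almost surely}. \tag{6.6}$$

Until the last step of the proof of the theorem we assume that the problem is solvable. Then $v=0$, and we omit the hats.

**Lemma 6.2:** There is a $\theta>0$ with $\sup_r\mathrm E\exp(\theta s^Tu^r)<\infty$. Almost surely,

$$\max_{k\le r}\operatorname{dist}(u^k,K)=O(\log r). \tag{6.7}$$

*Proof:* Choose finitely many generators of $K_0$. By Hoffman's theorem and Lemma 4.1, $u^r$ differs by a bounded vector from a nonnegative combination of them. Each generator $w$ has $s^Tw\ge0$. If equality holds for all of them, then $s^Tu^r$ is bounded and the first assertion is clear.

Otherwise there is a constant $M$, independent of $T\ge1$, with the following property. If $s^Tu^r\ge MT$, then some generator $w$ with $s^Tw>0$ has so large a coefficient that

$$u_j^r>\Lambda T\quad\text{for all }j\in\mathcal I\text{ with }w_j>0.$$

Here we use that all generators are nonnegative on $\mathcal I$. These components of $u$ remain positive for the next $T$ sweeps, so $w^Ty^k=0$ during them. Summing (4.2) gives

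$$w^TB(u^{r+T}-u^r)=-T\,s^Tw+w^T(W^{r+T}-W^r).$$

If (6.4) holds with a sufficiently small $\alpha$, it follows that $\|u^{r+T}-u^r\|\ge c_1T$, with a fixed $c_1>0$. Lemma 6.1 with $\varepsilon=\gamma c_1^2/2$ then shows, for small $\alpha$ and large $T$, that

$$\Delta:=s^T(u^{r+T}-u^r)\le-\varepsilon T.$$

The event (6.4) is independent of the past at time $r$, and its probability tends to one as $T\to\infty$. In every case $|\Delta|\le\|s\|\Lambda T$. We can thus fix $T$ so that the conditional mean of $\Delta$ is at most $-\varepsilon T/2$ whenever $s^Tu^r\ge MT$.

Since $\Delta$ is bounded, on that event the conditional mean of $\exp(\theta\Delta)$ is at most some $q<1$, for a small fixed $\theta>0$. Hence

$$\mathrm E\exp(\theta s^Tu^{r+T})\le q\,\mathrm E\exp(\theta s^Tu^r)+\kappa.$$

This proves the first assertion. The Borel–Cantelli lemma and (2.3) give (6.7). ∎

We next describe the motion along $K$. Put $J_1=J\cap\mathcal I$. Let $Y^r$ agree with $y^0+\dots+y^{r-1}$ on $J_1$ and vanish elsewhere. We have $RA=0$ and $Rb=0$, and the columns of $R$ outside $J$ vanish. Summing (4.2) and applying $R$ therefore gives

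$$u^r=RW^r+RY^r+\zeta^r,\qquad\zeta^r=(I-RB)u^r+RBu^0. \tag{6.8}$$

The matrix $I-RB$ vanishes on $K$. By (6.7),

$$\max_{k\le r}\|\zeta^k\|=O(\log r)\quad\text{almost surely}. \tag{6.9}$$

Let $\lambda\ge0$ be nonzero and supported in $J_1$. Then $\lambda^Tv^*>0$ by Lemma 2.1, so $R\lambda\ne0$. By (6.3), $\lambda^TR\lambda>0$. Ville's theorem of the alternative says that a matrix $H$ is an S-matrix unless $H^T\lambda\le0$ for some nonzero $\lambda\ge0$. We conclude:

$$\text{All principal submatrices of }R\text{ on }J_1,\text{ and their transposes, are S-matrices.} \tag{6.10}$$

**Lemma 6.3:** Put $X^k=RW^k+\zeta^k$. For all $p\le q$,

$$\|Y^q-Y^p\|_1\le\kappa\,\Omega,\qquad\text{where}\quad\Omega=1+\max_{p\le k,l\le q}\|X^k-X^l\|.$$

*Proof:* Let $S=\{j: Y_j^q>Y_j^p\}$. We construct by induction a constant $\kappa_m$ that is valid whenever $|S|\le m$. The case $m=0$ is trivial.

Let $|S|=m\ge1$. On a subinterval where one of the $Y_j$, $j\in S$, is constant, the induction hypothesis and (6.8) show that $u$ changes by at most $(1+\|R\|\kappa_{m-1})\Omega$. Put

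$$M=1+\|R\|\kappa_{m-1}+\Lambda.$$

Let $\tau$ be the first time in $[p,q]$ at which $u_j^\tau>M\Omega$ for some $j\in S$. If there is no such time, put $\tau=q$.

If $\tau<q$, then this $Y_j$ is constant on $[\tau,q]$. For otherwise let $k\in[\tau,q)$ be the first time with $y_j^k>0$. The preceding estimate on $[\tau,k]$ gives $u_j^k>\Lambda$. Thus $u_j^{k+1}>0$, contrary to (4.2). It follows that

$$\|Y^q-Y^\tau\|_1\le\kappa_{m-1}\Omega.$$

If $\tau>p$, then $u_j^\tau\le M\Omega+\Lambda$ and $u_j^p\ge0$ for all $j\in S$. By (6.10) there is a vector $\pi\ge0$, supported in $S$ and depending only on $S$, with $(R^T\pi)_j\ge1$ on $S$. Therefore

$$\|Y^\tau-Y^p\|_1\le\pi^TR(Y^\tau-Y^p)=\pi^T(u^\tau-u^p-X^\tau+X^p)\le\kappa\,\Omega.$$

Adding the two estimates completes the induction. ∎

*Proof of Theorem 6.1:*

*Part (a) for a solvable problem.* The assertion for $j\notin J$ follows from (6.7). Almost surely $\max_{k\le r}\|W^k\|=O(\sqrt{r\log r})$. By Lemma 6.3, (6.8) and (6.9),

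$$\|Y^r\|_1+\max_{k\le r}\|u^k\|=O(\sqrt{r\log r}). \tag{6.11}$$

For the lower bound let $j\in J$. The $j$-th unit vector is not orthogonal to $V$, so $R_{jj}>0$ by (6.3). Thus $(RW^k)_j$ is a centred random walk with step variance $\sigma_j^2=(R\Sigma R^T)_{jj}>0$.

Fix $0<\alpha<1$. Consider the first $m=\lfloor r^\alpha\rfloor$ consecutive intervals of length $T=\lfloor r^{1-\alpha}\rfloor$. For large $r$, the central limit theorem shows that the increment of the walk over each interval has modulus at least $\sigma_j\sqrt T/2$ with probability at least $1/2$. These events are independent. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely at least $m/4$ of them occur for every large $r$.

Sum the moduli of the increments and use (6.8). As $Y$ is nondecreasing, (6.9) and (6.11) give

$$\tfrac18m\sigma_j\sqrt T\le2m\max_{k\le r}|u_j^k|+O(m\log r)+O(\sqrt{r\log r}).$$

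The last two terms are $o(m\sqrt T)$. Hence $\max_{k\le r}|u_j^k|$ is eventually at least a positive multiple of $r^{(1-\alpha)/2}$. Letting $\alpha$ tend to zero along a sequence proves (a).

*Part (b) for a solvable problem.* By Donsker's theorem the rescaled sums $W$ converge to $\mathcal W$. The rescaled $\zeta$ tends to zero by (6.9). Lemma 6.3 bounds the modulus of continuity of the rescaled $Y$ in terms of that of the rescaled $X$. So the rescaled triples $(u,W,Y)$ are tight.

Let $(Z,\mathcal W,\mathcal Y)$ be a limit. It satisfies $Z=R\mathcal W+R\mathcal Y$ by (6.8), and $Z\in K$ by (6.7). The increments of $\mathcal W$ are independent of the past of the triple, since this holds for the discrete processes.

By Skorokhod's representation we may assume locally uniform convergence. On a compact interval where $Z_j>0$, the approximating $u_j$ are eventually positive, and so the approximating $Y_j$ are constant. Thus $\mathcal Y_j$ increases only while $Z_j=0$.

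It remains to show that these properties determine the law of $Z$. This is clear if $J_1$ is empty. Otherwise we apply Theorem 3.1 in the space $V$. The covariance of $R\mathcal W$ is nonsingular there because $R$ has range $V$.

Let $n_j$ be the orthogonal projection of the $j$-th unit vector on $V$. Then

$$K=\{z\in V: n_j^Tz\ge0\ (j\in J_1)\}.$$

The direction belonging to $\mathcal Y_j$ is $Rn_j$, and $n_i^TRn_j=R_{ij}$. Choose an irredundant subsystem of these inequalities. Every omitted $n_j$ is a nonnegative combination of retained ones. If $Z_j=0$, all retained inequalities with a positive coefficient in that combination are active. We may therefore distribute $\mathcal Y_j$ among them.

By (6.10), Theorem 3.1 now applies. All limits have the same law, which proves (b). This law does not depend on $u^0$.

*Part (c) for a solvable problem.* For $j\in J$, the process $Z_j$ is a continuous semimartingale with quadratic variation $\sigma_j^2t$. By the occupation times formula it spends no time at zero, so $\mathrm P(Z_j(t)=0)=0$ for almost every $t$. Part (b) shows that $Z(t)$ has the law of $\sqrt t\,Z(1)$. Hence $Z_j(1)\ne0$ almost surely. The components outside $J$ vanish because $Z\in K$.

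*The unsolvable case.* Put $\hat u^r=u^r-rv$. Then $x^r=c-A^T\hat u^r$, and (4.2) reads

$$B(\hat u^{r+1}-\hat u^r)+\hat b-Ax^r-e^r=y^r.$$

Let $\mathcal A_p$ be the event that $u_j^r>0$ for all $r>p$ and all $j\in\mathcal I$ with $v_j>0$. By (6.6), $\mathrm P(\mathcal A_p)\to1$.

On $\mathcal A_p$ we have $y_j^r=0$ for these $j$ and all $r\ge p$. For the other $j\in\mathcal I$ we have $\hat u_j^r=u_j^r$. So on $\mathcal A_p$ the sequence $\hat u^r$, $r\ge p$, coincides with the run for the shifted problem that starts at $\hat u^p$ and uses the errors $e^p,e^{p+1},\dots$

These errors are independent of $\hat u^p$. Conditionally on $\hat u^p$, the solvable case applies to that run, with a limit law independent of the starting point. Letting $p\to\infty$ proves all three assertions. ∎

**Corollary 6.1:** Assume (R).

(a) Almost surely, for all sufficiently large $r$, the problem is unsolvable if and only if $\|u^r\|>r^{3/4}$.

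(b) If the problem is solvable, then almost surely, for all sufficiently large $r$,

$$J=\{j:\max_{k\le r}|u_j^k|>r^{1/4}\}.$$

(c) If the problem is solvable and unstable, then $u^r/\|u^r\|$ converges in law to a certificate of instability whose support is almost surely all of $J$.

The first two assertions follow from Theorem 6.1(a). The last follows from parts (b) and (c) of the theorem and the continuous mapping theorem.

## 7. Numerical Considerations

Rounding errors need not satisfy (R). To use Corollary 6.1 one should add random numbers to the residuals deliberately. This costs one addition per step and preserves sparsity. The thresholds require no knowledge of the data, but the corollary does not say when the answer has become final.

Once $J$ is known, turn the inequalities in $J$ into equations and delete dependent equations. By Lemma 2.1 the remaining inequalities can then be satisfied strictly, so the new problem is stable. The reduction proposed in [7] is therefore needed only once.

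The set $J$ of the exact problem can even be found from perturbed data, in which the instability may no longer be present.

**Corollary 7.1:** Let (2.1) be solvable, and let (R) hold with $\|e^r\|\le\eta\le\varepsilon_0$. For every $M\ge\kappa_0$ and $\alpha>0$ there are $r_0$ and $\delta_0>0$ with the following property. If $A,b,c$ are each perturbed by at most $\delta\le\delta_0$, then with probability at least $1-\alpha$,

$$J=\{j:\max_{k\le r}|u_j^k|>M\}\qquad\text{for all }r\ge r_0\text{ with }\delta\eta r\le\varepsilon_0.$$

*Proof:* Take $\delta_0\le\eta$. By (5.2) no index outside $J$ passes the threshold. For exact data, Theorem 6.1 gives an $r_0$ such that, with probability at least $1-\alpha$, every $|u_j|$ with $j\in J$ has exceeded $M+1$ by time $r_0$. The first $r_0$ iterates depend continuously on the data, uniformly over the bounded errors. This gives $\delta_0$. ∎

In floating point arithmetic the error of a sweep grows with the multipliers. Suppose that $\|e^r\|\le\mu(1+\|u^r\|)$ and that the data of a solvable problem are in error by at most $\delta$. Put $\eta=\max\{\delta,\mu(1+2\kappa_0)\}$ and assume $\eta\le\varepsilon_0$. By induction, (5.2) gives $\|u^r\|\le2\kappa_0$ and $\|e^r\|\le\eta$ for $r\le1/\eta$. Throughout this range the error in $x$ is $O(\rho^r+\delta+\mu)$.

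## 8. Examples

Consider the problem in the plane

$$\tfrac12\|x\|^2\to\text{minimum},\qquad x_1\le0,\quad-x_1\le\beta.$$

It is stable for $\beta>0$, unstable for $\beta=0$ and unsolvable for $\beta<0$. The cone $K_0$ is the ray through $(1,1)^T$, and (6.1) gives

$$v=\frac{\max(0,-\beta)}{2\gamma}\,(1,1)^T.$$

Take $\beta=0$ and $u^0=0$. In exact arithmetic all iterates vanish, and the instability remains invisible. Now assume (R) with $\Sigma=\sigma^2I$. Every entry of $R$ equals $1/(2\gamma)$, and Theorem 6.1 gives

$$\frac{u^r}{\sqrt r}\ \longrightarrow\ \frac{\sigma|N|}{\sqrt2\,\gamma}\,(1,1)^T\quad\text{in law},$$

where $N$ is a standard normal variable.

The same problem shows that Theorem 5.1 is sharp. Keep $\beta=0$, so that $x^*=0$, and replace the second constraint by

$$-x_1\cos\delta+x_2\sin\delta\le-\sin\delta$$

with a small $\delta>0$. The matrix and the right-hand side each change by at most $\delta$. The perturbed problem has the solution $(0,-1)^T$. Solving it exactly therefore gives an error of $1$, however small $\delta$ is.

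Run SOR on it with $\omega=1$, $u^0=0$ and no further errors. No multiplier ever decreases, so the steps are alternating projections on the two boundary lines. For $r\ge1$,

$$\tilde x^r=\big(\sin\delta\,\cos^{2r-1}\delta,\ \ \cos^{2r}\delta-1\big)^T.$$

For $1\le r\le\delta^{-2}$ the distance from $x^*$ lies between two positive constant multiples of $\delta+\delta^2r$. Thus both error terms in (5.1) occur, and the time scale $\delta^{-2}$ cannot be extended.
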